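# Cost-covering equilibria of the pay-as-bid auction with K-Lipschitz supply functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n\ge2$ firms with strictly convex quadratic costs that serve a deterministic affine demand by bidding $K$-Lipschitz supply functions in a pay-as-bid auction. The known pure equilibria become perfectly competitive as $K$ grows. For large $K$, however, they rely on weakly dominated offers below marginal cost. We ask what remains when firms make no such offers. We give a necessary and sufficient condition for a pure equilibrium to survive, and show that it fails for all large $K$. Mixed equilibria always exist. In each of their limits as $K\to\infty$, the price is random and bounded away from the competitive price. Its highest value is exactly the residual monopoly price of some firm, which earns exactly its residual monopoly profit. With identical firms, pure equilibria survive precisely up to an explicit threshold $K^*$. Consumers strictly prefer the pure equilibrium at $K^*$ to every equilibrium without below-cost offers at any $K\ge(1+(n-1)^{-2})K^*$.

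## 1. Introduction

A recurring question in electricity market design is whether paying firms their own bids restrains market power (Fabra et al. (2006)). Supply function models (Klemperer and Meyer (1989)) are a natural setting for it, but with pay-as-bid remuneration they often lack pure equilibria (Holmberg (2009)). Vanelli et al. (2023) restored existence under deterministic demand by capping the slope of the bids at a constant $K$. They suggested that the auctioneer choose $K$, and conjectured a Bertrand outcome as $K\to\infty$. For affine demand and quadratic costs, Vanelli et al. (2025) computed the pure equilibrium and proved that its limit is perfectly competitive.

Our focus is on the part of these bids that is never accepted. A firm refrains from raising its price because its rivals stand ready to expand at rate $K$. When $K$ is large, this is a promise to produce at a loss. We therefore study the Nash equilibria in which no unit is offered below marginal cost, a class that accounts for every outcome of an equilibrium in undominated strategies. We determine when such an equilibrium can be pure and describe the limit $K\to\infty$. For identical firms, we draw a consequence for the choice of $K$.

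Our work is related to the Bertrand–Edgeworth literature. Dixon (1992) showed that commitments to supply beyond the competitive quantity can support the competitive price. The role of the residual monopolist in mixed equilibria is classical when each firm names a single price (Kreps and Scheinkman (1983), De Francesco and Salvadori (2023)). Caragiannis et al. (2025) bound mixed equilibrium prices in pay-as-bid auctions with one price per firm. Galgana and Golrezaei (2023) give a sufficient condition for pure equilibria in discrete multi-unit auctions without overbidding. Anderson et al. (2013) derive optimality conditions and construct families of mixtures over supply curves under uncertain demand. We borrow their unit-by-unit expression of profit, and we take limits in the manner of Simon and Zame (1990). Our limit theorem covers arbitrary mixtures over cost-covering curves, for any number of asymmetric firms.

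Section 2 introduces the model and the dominance argument. Section 3 states and discusses the results, and Section 4 concludes. Proofs are in the appendices.

## 2. Model

We write $[x]_+=\max\{x,0\}$ and $S_{-i}(p)=\sum_{j\ne i}S_j(p)$.

### 2.1 Problem setting

We use the model of Vanelli et al. (2023), with:

- firms $\mathcal N=\{1,\dots,n\}$, $n\ge2$, with costs $C_i(q)=q^2/(2a_i)$, where $a_1\ge\dots\ge a_n>0$;
- demand $D(p)=N-\gamma p$ on $[0,\hat p]$, where $N,\gamma>0$ and $\hat p=N/\gamma$.

The strategy space $\mathcal A_K$ consists of the non-decreasing $K$-Lipschitz functions on $[0,\hat p]$ that vanish at $0$, with the uniform norm. The clearing price $p^*$ solves $\sum_iS_i(p^*)=D(p^*)$. Firm $i$ sells $q_i=S_i(p^*)$ and receives
$$u_i=p^*q_i-\int_0^{p^*}S_i(p)\,dp-C_i(q_i).$$

Set $\Gamma=\gamma+\sum_ia_i$, $\theta_i=a_i/\Gamma$ and $r_i=\Gamma-a_i$. A price-taking firm supplies $a_ip$, so the competitive price and profits are
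$$p^c=N/\Gamma,\qquad \pi_i^c=a_i(p^c)^2/2.$$
Against price-taking rivals, firm $i$ faces the residual demand $R_i(p)=N-r_ip$. The strictly concave function $pR_i(p)-C_i(R_i(p))$ has maximizer and maximum
$$p_i^m=\frac{p^c}{1-\theta_i^2},\qquad v_i=\frac{\pi_i^c}{1-\theta_i^2}.$$
We call these the *residual monopoly* price and profit of firm $i$.

To account for the cap, let $h_i=1/a_i+1/K$ and, for $M,r>0$,
$$\varphi_i(M,r)=\max\Big\{pq-\tfrac12h_iq^2:\ 0\le q\le M-rp\Big\}=\frac{M^2}{2r(2+rh_i)}.\tag{1}$$
The maximizer is the point of the line $q=M-rp$ at which $p=(h_i+1/r)q$. We put $v_i^K=\varphi_i(N,r_i)$, which increases to $v_i$ as $K\to\infty$.

### 2.2 Cost-covering equilibria

A strategy of firm $i$ is *cost-covering* if $S_i(p)\le a_ip$ for all $p$. A *cost-covering equilibrium* is a Nash equilibrium, pure or mixed, in which all firms use cost-covering strategies with probability one. Deviations to all of $\mathcal A_K$ remain allowed.

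**Proposition 1.** Let $K>0$.

1. Every $S_i\in\mathcal A_K$ is either weakly dominated by its truncation $\min\{S_i(p),a_ip\}$, or gives the same price, quantities and utilities as the truncation against every profile of the rivals.
2. A cost-covering equilibrium exists. With identical firms, a symmetric one exists.
3. In every cost-covering equilibrium, firm $i$ has expected utility at least $v_i^K$.

*Proof.* See Appendix A. ∎

*Remark.* By the first item, truncation turns an equilibrium in undominated strategies into a cost-covering equilibrium with the same outcome. Whatever we prove for all cost-covering equilibria therefore holds for the outcomes of undominated ones. We do not claim that every cost-covering strategy is undominated.

## 3. Main results

We first recall the pure equilibrium of Vanelli et al. (2025). Let $\rho=\gamma+(n-1)K$ and
$$\beta_i=\frac1{h_i+1/\rho},\qquad p^K=\frac N{\gamma+\sum_j\beta_j},\qquad q_i^K=\beta_ip^K,\qquad t_i=p^K-\frac{q_i^K}K.$$
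Firm $i$ bids the ramp $K[p-t_i]_+$ and earns $u_i^K=p^Kq_i^K-\frac12h_i(q_i^K)^2$.

For $J\subseteq\mathcal N\setminus\{i\}$, define $M_{iJ}$ and $r_{iJ}$ by
$$M_{iJ}-r_{iJ}\,p=D(p)-\sum_{j\in J}a_jp-\sum_{j\notin J\cup\{i\}}K(p-t_j).\tag{2}$$
This is the demand left to firm $i$ when the rivals in $J$ supply at marginal cost and the others follow their ramps.

**Theorem 2.** A pure cost-covering equilibrium exists if and only if
$$u_i^K\ge\varphi_i(M_{iJ},r_{iJ})\quad\text{for all } i\in\mathcal N,\ J\subseteq\mathcal N\setminus\{i\}.\tag{3}$$
In that case the truncated ramps $\min\{K[p-t_i]_+,a_ip\}$ form one, and every pure cost-covering equilibrium has price $p^K$, quantities $q_i^K$ and utilities $u_i^K$. Condition (3) fails for all sufficiently large $K$.

If $a_i=a$ for all $i$, then (3) holds if and only if $K\le K^*$. Here $K^*>2n^2a$ is the unique positive solution of
$$(n-1)\,m\,\big(2\Gamma+(r+\gamma)m\big)=a\Big(1-\frac r\rho\Big)^2,\qquad m=\frac aK+\frac a\rho,\quad r=\Gamma-a.\tag{4}$$

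For large $K$, then, firms must randomize. Consider caps $K_\nu\to\infty$ and any cost-covering equilibrium for each of them. Along a subsequence, the expected utilities converge and the law of the clearing price converges weakly. The next result applies to every such subsequence.

**Theorem 3.** Let $U_i$ be the limit utilities, and let $\underline p$ and $\bar p$ be the smallest and largest points in the support of the limit price law.

1. For all $i$, $v_i\le U_i\le a_i\bar p^2/2$. Moreover, some firm $k$ with $a_k>a_1/\sqrt2$ satisfies
$$\bar p=\frac{p^c}{1-\theta_k^2},\qquad U_k=\frac{\pi_k^c}{1-\theta_k^2}.$$
2. We have $p^c<\underline p<\bar p$, and
$$\underline p-p^c\ge\frac{1-2\theta_1}{2-2\theta_1}\,(p_1^m-p^c).\tag{5}$$

If $a_1\ge\sqrt2a_2$, then $k=1$. The top price and the largest firm's limit profit are then independent of the equilibria selected. With identical firms the top price is again determined, and along symmetric equilibria every firm's profit converges to $v_1$.

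Theorem 2 is proved in Appendix B. The proof of Theorem 3, in Appendix C, has three steps. First, the limit bids are best responses even if all ties are resolved in the bidder's favor. Second, a firm that withholds profitable units below $\bar p$ must have a chance of selling them at $\bar p$, provided its bid is compatible with that price. Third, two firms cannot both wait for the demand left at $\bar p$. Together these steps single out one firm, which faces the competitive supply of all the others.

### 3.1 Examples and the choice of the cap

Vanelli et al. (2023) study $D(p)=100-10p$ and $(a_i)=(2,1,\frac12,\frac14)$, with $K=5$, $10$ and $1000$. Condition (3) holds for the first two values. It fails for $K=1000$, where $u_1^K\approx52.84$ and $v_1^K\approx53.96$. As $K\to\infty$, the ramp equilibria have price tending to $7.27$ and profit of firm 1 tending to $52.89$. Along cost-covering equilibria, Theorem 3 gives instead $\underline p>7.33$, $\bar p\approx7.43$ and $U_1\approx54.04$.

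This matters for the auctioneer. Consumer surplus is the value $(NQ-Q^2/2)/\gamma$ of the traded quantity $Q$, minus all payments.

**Theorem 4.** Let the firms be identical and let $K\ge\big(1+(n-1)^{-2}\big)K^*$. Every cost-covering equilibrium with cap $K$ has strictly lower expected consumer surplus than a pure cost-covering equilibrium with cap $K^*$.

*Proof.* See Appendix D. ∎

For example, take $n=2$, $a=1$ and $D(p)=100-p$. Then $K^*\approx15.9$, with consumer surplus about $2116$. The ramp equilibria suggest that removing the cap would raise it to about $2222$. Along cost-covering equilibria, it is instead eventually below $2084$.

### 3.2 Discussion on uniform pricing

Vanelli et al. (2025) find that their limit price is lower than under uniform pricing. For the linear supply function equilibrium, this comparison survives. Its slopes $\alpha_i>0$ satisfy $1/\alpha_i=1/a_i+1/(\gamma+\sum_{j\ne i}\alpha_j)$ (Baldick et al. (2004)). Its price is therefore $N/\psi(\gamma+\sum_{j\ne1}\alpha_j)$, where $\psi(r)=r+a_1r/(a_1+r)$ is increasing. Since $\alpha_j<a_j$, this price exceeds $N/\psi(r_1)=p_1^m\ge\bar p$.

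For $n$ identical firms, with $a$ and $\gamma$ fixed, Theorem 3 also gives the order of the markup. At every point $p$ of the limit support, $p/p^c-1$ lies between $(\frac12+o(1))n^{-2}$ and $(1+o(1))n^{-2}$.

## 4. Conclusion

With affine demand and quadratic costs, the competitive limit of the Lipschitz pay-as-bid auction depends on offers to sell at a loss. Without them, a loose cap produces random prices that reach up to a residual monopoly price. For identical firms, the pure equilibrium at $K^*$ serves consumers better than every cost-covering equilibrium with a sufficiently larger cap.

Three questions remain open. We have not shown that the firm $k$ of Theorem 3 is always a largest firm. We have not determined whether the limit price law is unique. Finally, we have not excluded additional mixed equilibria for $K\le K^*$.

## Appendix A. Proof of Proposition 1

For $S_i\in\mathcal A_K$ and $x>0$, the bid for unit $x$ is $b(x)=\min\{p:S_i(p)\ge x\}$, with $b(x)=\hat p$ if the set is empty. If $x\le q_i$, then $b(x)\le p^*$. If $x>q_i$, then $b(x)\ge p^*$. Hence unit $x$ is sold exactly when $x+S_{-i}(b(x))\le D(b(x))$, and
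$$u_i=\int_0^\infty\Big(b(x)-\frac x{a_i}\Big)\mathbf 1\{x+S_{-i}(b(x))\le D(b(x))\}\,dx.\tag{6}$$

We also use two forms of the ramp argument of Vanelli et al. (2023).

**(R1)** If firm $i$ sells $q$ at clearing price $p$, then $u_i\le pq-\frac12h_iq^2$. Indeed, $S_i(p')\ge[q-K(p-p')]_+$ on $[0,p]$. Equality holds exactly when these two functions agree on $[0,p]$.

**(R2)** If $0<q\le Kp$ and $q+S_{-i}(p)\le D(p)$, then firm $i$ can earn $pq-\frac12h_iq^2$. Indeed, the strategy $p'\mapsto\min\{q,[q-K(p-p')]_+\}$ belongs to $\mathcal A_K$ and sells exactly $q$.

*Item 1.* The truncation lies in $\mathcal A_K$: it equals $S_i$ if $K\le a_i$, and is otherwise a minimum of two $K$-Lipschitz functions. In (6), truncation replaces the integrand by its positive part, so it never lowers the utility.

Let $p_0$ solve $S_i(p_0)=D(p_0)$. When $S_i$ is played, the clearing price is at most $p_0$. If $S_i(p)\le a_ip$ on $[0,p_0]$, truncation therefore changes no outcome. Otherwise $S_i(p)>a_ip$ for some $p\le p_0$. Against zero supply, the units in $(a_ip,S_i(p))$ are then sold at a loss, and truncation is strictly better.

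*Item 2.* The sets of cost-covering strategies are compact by the Arzelà–Ascoli theorem. The clearing price is $1/\gamma$-Lipschitz in each strategy, so utilities are continuous. A game with compact metric strategy sets and continuous utilities has a mixed equilibrium (Glicksberg (1952)), and a symmetric one if the game is symmetric (Becker and Damianov (2006)). By item 1, deviations to the rest of $\mathcal A_K$ are not profitable.

*Item 3.* The maximizer $(p,q)$ of $\varphi_i(N,r_i)$ satisfies $0<q<Kp$. Against cost-covering rivals, $q=R_i(p)\le D(p)-S_{-i}(p)$. The strategy in (R2) thus earns $v_i^K$ with probability one. ∎

## Appendix B. Proof of Theorem 2

*The outcome.* For completeness, we rederive the formulas of Vanelli et al. (2025). Consider a pure cost-covering equilibrium with price $p$. By Proposition 1, all $q_i$ are positive, so $0<p<\hat p$. By (R1) and (R2), each $S_i$ is a ramp of slope $K$ on $[0,p]$.

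Near $p$, the residual demand of firm $i$ is therefore at least $\ell(p')=q_i-\rho(p'-p)$. Applying (R2) at $(p',\ell(p'))$ for $p'$ slightly above $p$ gives
$$q_i-\rho(p-h_iq_i)\le0.$$
In particular $q_i<Kp$, so (R2) also applies slightly below $p$ and gives the reverse inequality. Hence $q_i=\beta_ip$, $p=p^K$ and $u_i=u_i^K$. The Lipschitz bound also gives $S_j(p')\le K(p'-t_j)$ for $p'\ge p^K$.

*Necessity.* Fix $i$ and let $\ell_J$ denote the line (2). By (1), $\varphi_i(M_{i\emptyset},r_{i\emptyset})=u_i^K$. The inequality $K(p-t_j)\le a_jp$ holds at $0$ and at $p^K$, hence in between. Thus $\ell_J\le\ell_\emptyset$ on $[0,p^K]$.

Suppose that (3) fails for $J$. The corresponding maximizer $(p,q)$ in (1) must satisfy $q=\ell_J(p)>\ell_\emptyset(p)$, so $p>p^K$. There $\ell_J\le D-S_{-i}$. Since $0<q<Kp$, (R2) provides a profitable deviation.

*Sufficiency.* The truncated ramps agree with the ramps on $[0,p^K]$, so they yield utilities $u_i^K$. Against them, the residual demand of firm $i$ is everywhere at most $\max_J\ell_J$. By (R1), no deviation earns more than $\max_J\varphi_i(M_{iJ},r_{iJ})$.

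*Large $K$.* We have $u_i^K\to\pi_i^c$. For $J=\mathcal N\setminus\{i\}$, the right side of (3) is $v_i^K\to v_i>\pi_i^c$.

*Identical firms.* Each $\ell_J$ is a convex combination of $\ell_\emptyset$ and $R_i$. A point below $\ell_J$ is thus below one of these two lines, and (3) reduces to $u^K\ge v^K$.

Choose units so that $a=N=1$. Put $\sigma=1/\rho$, so that $h+\sigma=1+m$. Then
$$q^K=\frac1{\Gamma+\gamma m},\qquad u^K=\frac{(q^K)^2(h+2\sigma)}2,\qquad \frac{u^K}{v^K}=\frac{r^2(h+2\sigma)(h+2/r)}{\gamma^2(h+\sigma+n/\gamma)^2}.\tag{7}$$
The logarithm of the last ratio has positive derivative in $\sigma$, because $\sigma<n/\gamma$. Its derivative in $h$ is positive as well, because
$$\frac1{h+2\sigma}+\frac1{h+2/r}\ge\frac2{h+\sigma+1/r}>\frac2{h+\sigma+n/\gamma}.$$
The ratio is therefore strictly decreasing in $K$.

Its numerator equals $(\Gamma+rm)^2-(1-r\sigma)^2$ and its denominator equals $(\Gamma+\gamma m)^2$. So $u^K-v^K$ has the sign of the left side of (4) minus the right side.

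At $K=2n^2$, we have $\rho>r$, so the right side is below $1$. Also $\Gamma\sigma\ge n/((n-1)K)$, so the left side exceeds
$$2(n-1)\Gamma m\ge\frac{2(n-1)n}K+\frac{2n}K=1.$$
The ratio is thus above $1$ at $K=2n^2$ and below $1$ for large $K$. It crosses $1$ exactly once. ∎

## Appendix C. Proof of Theorem 3

### C.1 The limit

Let $Q_i=a_i\hat p$. Let $B_i$ be the set of non-decreasing functions $b:(0,Q_i)\to[0,\hat p]$ with $b(x)\ge x/a_i$, identified up to null sets. It is compact in $L^1$ by Helly's theorem, and convergence in $B_i$ implies convergence almost everywhere.

Let $S_b(p)$ be the Lebesgue measure of $\{x:b(x)<p\}$. This function is non-decreasing, left-continuous and at most $a_ip$. If $b^\nu\to b$ and $p<p'$, then
$$S_b(p)\le\liminf_\nu S_{b^\nu}(p),\qquad\limsup_\nu S_{b^\nu}(p)\le S_b(p').\tag{8}$$
For a profile $(b_i)$, write $S_i=S_{b_i}$ and
$$P=\max\Big\{p\in[0,\hat p]:\sum_iS_i(p)\le D(p)\Big\}.$$
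By (8) and the strict monotonicity of $D$, $P$ is continuous in the profile. For bids of cost-covering strategies in $\mathcal A_K$, these definitions return the original supply functions and $P=p^*$.

Pass to a further subsequence along which the joint law of bids and sold quantities converges. Let $(b_i,q_i)_{i\in\mathcal N}$ have the limit law. The $b_i$ are independent, and almost surely
$$\sum_iq_i=D(P),\qquad b_i\le P\text{ on }(0,q_i),\qquad b_i\ge P\text{ on }(q_i,Q_i),\tag{9}$$
because these conditions define a closed set. In particular, $S_i(P)\le q_i$. By continuity,
$$U_i=\mathbb E\,\Pi_i,\qquad\text{where }\Pi_i=\int_0^{q_i}(b_i(x)-x/a_i)\,dx.$$

Let $\Omega_i\subseteq B_i$ be the support of the law of $b_i$. Then $\underline p$ and $\bar p$ are the minimum and maximum of $P$ on $\prod_i\Omega_i$. Proposition 1 and (9) give $v_i\le U_i\le a_i\bar p^2/2$. Since $v_i>\pi_i^c$, it follows that $\bar p>p^c$, that is,
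$$\sum_ia_i\bar p>D(\bar p).\tag{10}$$

For $b\in B_i$, let $g_i(b,b_{-i})$ be the integral (6) taken over $(0,Q_i)$. Its integrand is nonnegative. Define
$$W_i(x,p)=\mathbb P\big(x+S_{-i}(p)\le D(p)\big),$$
$$G_i(b)=\mathbb E\,g_i(b,b_{-i})=\int_0^{Q_i}(b(x)-x/a_i)\,W_i(x,b(x))\,dx.$$
The function $W_i$ is non-increasing in both arguments and left-continuous in $p$. Since $D(p-\delta)=D(p)+\gamma\delta$, it also satisfies
$$W_i(x+\gamma\delta,p-\delta)\ge W_i(x,p),\qquad0\le\delta\le p.\tag{11}$$

**Lemma 5.** We have $G_i\le U_i$ on $B_i$, with equality on $\Omega_i$. If $b\in\Omega_i$ and $b(x)>\bar p$, then $W_i(x,b(x))=0$.

*Proof.* Fix $b\in B_i$ and $\varepsilon\in(0,1)$. The function $(1-\varepsilon)b(x)+x/K_\nu$ grows at rate at least $1/K_\nu$. For $K_\nu>2a_i/\varepsilon$, it is at most $p_x:=(1-\varepsilon/2)b(x)$. It is therefore, almost everywhere, the bid of a strategy in $\mathcal A_{K_\nu}$ that offers $Q_i$ units in total. By (6), deviating to this strategy in the $\nu$-th equilibrium earns at least
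$$\int_0^{Q_i}(b(x)-x/a_i)\,\mathbb P^\nu\big(x+S_{-i}(p_x)\le D(p_x)\big)\,dx-\varepsilon\hat pQ_i.$$
Since $p_x<b(x)$, (8) shows that the interior of the event in this integral contains the event defining $W_i(x,b(x))$. The portmanteau theorem and Fatou's lemma give $U_i\ge G_i(b)-\varepsilon\hat pQ_i$. Hence $G_i\le U_i$.

By (9), the indicator in $g_i(b_i,b_{-i})$ equals $1$ for $x<q_i$. Thus $\Pi_i\le g_i(b_i,b_{-i})$, and independence gives $U_i\le\mathbb E\,G_i(b_i)$. So $G_i(b_i)=U_i$ almost surely. Now $W_i(x,\cdot)$ is upper semicontinuous, and so is $G_i$ by the reverse Fatou lemma. The set $\{G_i\ge U_i\}$ is therefore closed and contains $\Omega_i$.

Finally, $S_b(b(x))\le x$. If $b\in\Omega_i$ and $W_i(x,b(x))>0$, some profile in the support thus has $P\ge b(x)$. Hence $b(x)\le\bar p$. ∎

### C.2 Behavior at the top price

Define
$$Z_i=S_i(\bar p),\qquad z_i=\operatorname{ess\,inf}Z_i,\qquad y_i=\min_{b\in\Omega_i}S_b(\bar p).$$
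The minimum exists by lower semicontinuity, and $y_i\le z_i\le a_i\bar p$. Some profile in the support has $P=\bar p$, so
$$\sum_iy_i\le D(\bar p).\tag{12}$$

**Lemma 6.** Let $b\in\Omega_i$ and $Z=S_b(\bar p)$. If $Z<a_i\bar p$ and $Z+\sum_{j\ne i}y_j\le D(\bar p)$, then $Z+\sum_{j\ne i}z_j<D(\bar p)$.

*Proof.* Suppose not. Units $x>Z$ have $b(x)\ge\bar p$, so $W_i(x,b(x))=0$ for all of them.

Fix $p\in(Z/a_i,\bar p)$, and put $s=S_b(p)\le Z$ and $\omega=W_i(s,p)$. By (8), we have $S_{-i}(p)<\sum_{j\ne i}y_j+\gamma(\bar p-p)$ on a neighborhood of a profile attaining the minima $y_j$. This neighborhood has positive probability, so $\omega>0$.

For small $\delta>0$, define
$$b'(x)=\begin{cases}\min\{b(x),p-\delta\},&x\le s,\\ p-\delta,&s<x\le s+\gamma\delta,\\ b(x-\gamma\delta)-\delta,&s+\gamma\delta<x\le Z+\gamma\delta,\\ \hat p,&x>Z+\gamma\delta.\end{cases}$$
This function is non-decreasing, and it belongs to $B_i$ once $p-\delta>(Z+\gamma\delta)/a_i$. We compare $G_i(b')$ with $G_i(b)$.

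- In the first range, bids fall by at most $\delta$, on a set of measure at most $s-S_b(p-\delta)=o(1)$. Acceptance probabilities do not fall. The loss is at most $o(\delta)$.
- By (11), the second range contributes at least $\gamma\delta(p-s/a_i)\omega-O(\delta^2)$.
- Match each old unit $x\in(s,Z]$ with the new unit $x+\gamma\delta$. Its margin falls by $\delta(1+\gamma/a_i)$. Its acceptance probability was at most $\omega$ and does not fall, by (11). The total loss is at most $\delta(1+\gamma/a_i)(Z-s)\omega$.

Lemma 5 gives $G_i(b')\le G_i(b)$. Dividing by $\delta\omega$ and letting $\delta\downarrow0$, we obtain
$$\gamma(p-s/a_i)\le(1+\gamma/a_i)(Z-s).$$
As $p\uparrow\bar p$, we have $s\to Z$. This yields $\bar p\le Z/a_i$, a contradiction. ∎

**Lemma 7.** Almost surely, if $\sum_jZ_j<D(\bar p)$, then at most one firm has $Z_i<a_i\bar p$.

*Proof.* Let $\tilde b_i(x)=\min\{b_i(x),\max\{\bar p,x/a_i\}\}$. This agrees with $b_i$ on $(0,q_i)$, so those units contribute exactly $\Pi_i$ to $g_i(\tilde b_i,b_{-i})$. By independence and Lemma 5, $\mathbb E\,g_i(\tilde b_i,b_{-i})\le U_i=\mathbb E\,\Pi_i$. Hence the units above $q_i$ almost surely contribute nothing.

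Put $\Delta=D(\bar p)-\sum_jZ_j$ and $e_i=a_i\bar p-Z_i\ge0$. When $\Delta>0$, we have $P=\bar p$ and $q_i\ge Z_i$. Any unit with $q_i<x<Z_i+\min\{\Delta,e_i\}$ would have $\tilde b_i(x)=\bar p$, a positive margin and indicator $1$. Therefore $q_i-Z_i\ge\min\{\Delta,e_i\}$. Summing over the firms,
$$\sum_i\min\{\Delta,e_i\}\le\Delta.$$
By (10), $\sum_ie_i>\Delta$. So some $e_i$ is at least $\Delta$, and all the others vanish. ∎

### C.3 Proof of item 1

We claim that some firm $k$ satisfies
$$y_k<a_k\bar p,\qquad z_j=a_j\bar p\quad\text{for all }j\ne k.\tag{13}$$
By (10) and (12), some firm $i$ has $y_i<a_i\bar p$. Lemma 6, applied to a bid attaining $y_i$, gives $y_i+\sum_{j\ne i}z_j<D(\bar p)$. If (13) holds with $k=i$, the claim is proved.

Otherwise, choose $k\ne i$ with $z_k<a_k\bar p$. Then
$$z_k+\sum_{j\ne k}y_j\le y_i+\sum_{j\ne i}z_j<D(\bar p).$$
So Lemma 6 applies to some $b\in\Omega_k$ with $S_b(\bar p)\ge z_k$ sufficiently close to $z_k$. It gives $\sum_jz_j<D(\bar p)$. By independence, with positive probability all the $Z_j$ are as close to the $z_j$ as we wish. Lemma 7 then excludes a second firm with $z_j<a_j\bar p$. This proves (13).

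Thus $Z_j=a_j\bar p$ almost surely for $j\ne k$. Take $b\in\Omega_k$ attaining $y_k$. Lemma 6 and (10) give $y_k<R_k(\bar p)<a_k\bar p$. Units $x>R_k(\bar p)$ have $b(x)\ge\bar p$ and hence acceptance probability zero. By Lemma 5, each other unit contributes at most $\bar p-x/a_k$. Therefore
$$v_k\le U_k=G_k(b)\le\bar pR_k(\bar p)-C_k(R_k(\bar p))\le v_k.$$
Hence $U_k=v_k$, and $\bar p=p_k^m$ by strict concavity.

Finally, $v_1\le a_1\bar p^2/2$ reads $(1-\theta_k^2)^2\le1-\theta_1^2$. This implies $2\theta_k^2>\theta_1^2$. ∎

### C.4 Proof of item 2

*The price is random.* Suppose that $P=\bar p$ almost surely, and take $j\ne k$. By (9), the bid $b(x)=\max\{\bar p,x/a_j\}$ satisfies
$$G_j(b)\ge\mathbb E\int_0^{q_j}(\bar p-x/a_j)\,dx.$$
This exceeds $U_j$, because $b_j<\bar p$ on $(0,Z_j)$ and $q_j\ge Z_j=a_j\bar p>0$. That contradicts Lemma 5.

*The bound (5).* Take a profile in the support with $P=\underline p$, and let $b$ be the bid of firm 1. For $p>\underline p$, total supply exceeds demand, so $S_b(p)>R_1(p)$. Hence
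$$b\le\underline p\quad\text{on }(0,R_1(\underline p)).\tag{14}$$
Since $\underline p\le\bar p\le p_1^m$, Lemma 5 and (14) give
$$v_1\le G_1(b)\le\tfrac12a_1(p_1^m)^2-(p_1^m-\underline p)R_1(p_1^m).$$
Substituting $v_1=\frac12a_1p^cp_1^m$ and $R_1(p_1^m)=a_1p^c/(1+\theta_1)$ yields
$$p_1^m-\underline p\le\frac{p_1^m-p^c}{2-2\theta_1},$$
which is (5).

*Strict separation from $p^c$.* Since $S_i(p)\le a_ip$, we have $\underline p\ge p^c$. Suppose that equality holds. Keep the same $b$ and put $s=R_1(p^c)=a_1p^c$. By (14), the units below $s$ contribute at most $\pi_1^c<U_1$. So $W_1(x,b(x))>0$ for some $x>s$.

It follows that $\omega_\delta=W_1(s+a_1\delta,p^c+\delta)$ increases to some $\omega>0$ as $\delta\downarrow0$. Moreover, $W_1(x,b(x))\le W_1(x,x/a_1)\le\omega$ for all $x>s$. Replace $b$ by $\max\{b,p^c+\delta\}$ on $x>s-a_1\delta\omega/2$.

- A modified unit below $s$ contributed at most $\delta\omega/2$, and now contributes at least $\delta\omega_\delta$.
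- A modified unit above $s$ lies below $s+a_1\delta$ and had margin at most $\delta$. It loses at most $\delta(\omega-\omega_\delta)$.

The net gain is at least
$$a_1\delta^2\Big[\frac\omega2\Big(\omega_\delta-\frac\omega2\Big)-(\omega-\omega_\delta)\Big].$$
The bracket tends to $\omega^2/4>0$, contradicting Lemma 5. ∎

## Appendix D. Proof of Theorem 4

Normalize $a=N=1$. Let $m$ and $q$ be the values in (4) and (7) at $K^*$, and put $\kappa=1/K^*$ and $\kappa'=1/K$.

Total surplus never exceeds its competitive value $T^c$. By Proposition 1, expected consumer surplus with cap $K$ is thus at most $T^c-nv^K$.

When every firm sells $x$, total surplus is a quadratic in $x$ with maximizer $1/\Gamma$ and second derivative $-n\Gamma/\gamma$. We have $1/\Gamma-q=\gamma mq/\Gamma$ and $u^{K^*}=v^{K^*}$. Consumer surplus in the pure equilibrium at $K^*$ is therefore
$$T^c-\frac{n\gamma m^2q^2}{2\Gamma}-nv^{K^*}.$$
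It remains to prove that $v^K-v^{K^*}>\gamma m^2q^2/(2\Gamma)$.

By (7), $v^{K^*}\ge q^2(1+\kappa')/2$. Together with (1), this gives
$$v^K-v^{K^*}=v^{K^*}\frac{r(\kappa-\kappa')}{2+r(1+\kappa')}\ge\frac{q^2}2\cdot\frac r{r+2}\,(\kappa-\kappa').$$
Now $r/(r+2)>\gamma/\Gamma$, because $nr>2\gamma$. Also $m\le n\kappa/(n-1)$, and $\kappa<1/(2n^2)$ by Theorem 2. Therefore
$$m^2<\frac\kappa{2(n-1)^2}\le\frac\kappa{1+(n-1)^2}\le\kappa-\kappa',$$
where the last inequality is the hypothesis on $K$. This proves the claim. ∎
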